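# The Cost of Squaring Returns in High-dimensional Sparse Multivariate Stochastic Volatility Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multivariate stochastic volatility models are commonly fitted to log-squared returns. We determine what is lost by discarding the signs of the returns when the volatility dynamics are $s$-sparse and the return correlation matrix is well conditioned but otherwise arbitrary. With $p$ series and $T$ dates, the minimax excess risk of linear volatility forecasts fitted to log-squared returns is $\sqrt{\log p/T}$, however sparse the dynamics are. With the signs it is $\min\{s\log p/T,\sqrt{\log p/T}\}$, and linear programming attains this rate. The covariance matrix of the log-squared noise can be estimated consistently in spectral norm if and only if $p=o(T^2)$, and the signs alone suffice. Without them, $p=o(T)$ is necessary even if the noise is observed. The main tool is a dimension-free information inequality for the absolute values of a Gaussian vector.

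## 1 Introduction

Since Harvey, Ruiz, and Shephard (1994), a standard way to fit a multivariate stochastic volatility (MSV) model has been to replace each return by the logarithm of its square. The model then becomes a latent vector autoregression (VAR) observed with noise. Poignard and Asai (2023) carried this approach to large systems by fitting a long penalized VAR to the transformed data. The covariance matrix $\Sigma_\zeta$ of the noise is an obstacle in their procedure. Its moment estimator need not be positive definite, so they use a multiple of the sample covariance matrix, and they point out that this is inconsistent off the diagonal. The factor extension in Poignard and Asai (2024) retains that step.

The transformation discards the signs of the returns. With one series and no leverage, nothing is lost, because the signs are independent fair coins. With several series, the signs are still independent of the volatilities, and their law involves no volatility parameter. One might therefore expect them to matter only for the return correlation matrix $\Gamma$. Harvey, Ruiz, and Shephard (1994) use them to determine the signs of the correlations. Harvey and Shephard (1996) use them to estimate leverage, which is absent here.

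The objective of this study is to find how much the transformation costs when the target is the *volatility dynamics*. For bounded sparsity, the minimax risks are as follows.

| Loss | Returns | Log-squared returns |
|---|---|---|
| Excess forecast error per series | $\asymp \log p/T$ | $\asymp\sqrt{\log p/T}$ |
| Spectral norm error for $\Sigma_\zeta$ | $\asymp\sqrt{\log p/T}+\sqrt p/T$ | $\gtrsim\min\{1,\sqrt{p/T}\}$ |
| Largest squared row error for the transition matrix | $\lesssim\log p/T$ | $\asymp\sqrt{\log p/T}$ |

A return correlation $\rho$ produces a noise covariance of about $2\rho^2$. The signs estimate $\rho$ with error $T^{-1/2}$, and hence $\rho^2$ with error $|\rho|T^{-1/2}+T^{-1}$. The magnitudes estimate $\rho^2$ only with error $T^{-1/2}$. In a large well-conditioned system most correlations are small, so this difference determines the rate. The difficulty in the lower bounds is to show that no nonlinear combination of many magnitudes recovers the lost information. Theorem 1 does this.

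The theory of Poignard and Asai (2023) requires $p^4=o(T)$ in its first step and fixed $p$ in its second. Lyu, Kang, and Li (2020) and Dalle and de Castro (2021) study noisy sparse VARs in high dimension, with isotropic measurement noise. Here the noise has $p(p-1)/2$ free parameters, and $p$ may grow exponentially in a power of $T$.

Our estimator combines the linear program of Han, Lu, and Liu (2015) with thresholding as in Bickel and Levina (2008). Estimating $\Gamma$ itself from signs is classical; see Dirksen, Maly, and Rauhut (2022) for high dimensions. The scale $T\asymp\sqrt p$ is known for scalar quadratic functionals (Kong and Valiant, 2018). It also governs the limiting spectral distribution of Hadamard products of sample covariance matrices of independent variables (Abou Assaly and Benigni, 2025; Benigni and Zaklani, 2026). To our knowledge, neither the comparison above nor Theorem 1 has appeared before.

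Section 2 describes the model and the estimators, Section 3 states the results, and Section 4 concludes. The proofs are in the Appendix.

***Notations.*** We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_{2,\infty}$ for the largest Euclidean norm of a row. The largest absolute entry is $|\cdot|_\infty$, and the sum of absolute entries is $|\cdot|_1$. The entrywise product is $\circ$. Soft thresholding, $\mathcal T_\tau(a)=\operatorname{sign}(a)(|a|-\tau)_+$, acts entrywise. We set
$$\lambda=\sqrt{\log p/T}.$$
Positive constants $c,C$, and those implicit in $\asymp$, depend only on the quantities $K,\phi,\gamma$ introduced below.

## 2 Sign-based framework for MSV

### 2.1 Framework

We observe $y_1,\dots,y_T\in\mathbb R^p$ from the stationary model
$$y_{it}=e^{h_{it}/2}\varepsilon_{it},\qquad h_{t+1}=\mu+\Phi(h_t-\mu)+\eta_t .$$
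The sequences $\varepsilon_t\sim N(0,\Gamma)$ and $\eta_t\sim N(0,\Sigma_\eta)$ are i.i.d. and mutually independent, and $\Gamma$ is a correlation matrix. Fix $K\ge2$ and $\phi\in(0,1)$. The parameter set $\Theta_s$ is defined by three conditions:

* $\|\Phi\|\le\phi$, and the eigenvalues of $\Sigma_\eta$ and $\Gamma$ lie in $[1/K,K]$;
* the absolute row and column sums of $\Phi$ and $\Sigma_\eta$ are at most $K$;
* each row of $\Phi$ and of $\Sigma_\eta$ has at most $s$ nonzero entries.

No sparsity is imposed on $\Gamma$.

Let $y^\ell_t=(\log y_{it}^2)_{i\le p}$, $\nu=\mathbb E y^\ell_t$ and $\alpha_t=h_t-\mu$. Let $\zeta_{it}$ be $\log\varepsilon_{it}^2$ minus its mean. Then
$$x_t:=y^\ell_t-\nu=\alpha_t+\zeta_t .$$
The autocovariances $V_k=\mathbb E x_{t+k}x_t^\top$ satisfy
$$V_0=\Sigma_\alpha+\Sigma_\zeta,\qquad V_k=\Phi^k\Sigma_\alpha\ \ (k\ge1),\qquad \Sigma_\alpha=\Phi\Sigma_\alpha\Phi^\top+\Sigma_\eta. \tag{1}$$
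The sign vectors $\sigma_t=\operatorname{sign}(y_t)$ are i.i.d. With $S=\mathbb E\sigma_t\sigma_t^\top$, we have
$$\Sigma_\zeta=\big(2\arcsin^2\Gamma_{ij}\big)_{ij}=\frac{\pi^2}{2}\,S\circ S. \tag{2}$$
This identity combines the series for $\Sigma_\zeta$ in Harvey, Ruiz, and Shephard (1994) with Sheppard's arcsine formula; see Lemma 1.

### 2.2 The proposed approach

Let $\hat S_1$ and $\hat S_2$ be the averages of $\sigma_t\sigma_t^\top$ over two disjoint sets of $n=\lfloor T/2\rfloor$ dates. We estimate $\Sigma_\zeta$ by
$$\hat\Sigma_\zeta=\frac{\pi^2}{2}\,\hat S_1\circ\hat S_2. \tag{3}$$
This matrix is unbiased and positive semidefinite, has the correct diagonal, and requires no tuning.

For the dynamics, let $\hat\nu,\hat V_k,\hat S$ be the sample versions of $\nu,V_k,S$. Put $\tau=C_0\lambda$, where $C_0$ is a sufficiently large constant.

**Step 1.** Set
$$\hat\Sigma_\alpha=\hat V_0-\tfrac{\pi^2}{2}\hat S\circ\hat S,\qquad \tilde\Sigma_\zeta=\tfrac{\pi^2}{2}\mathcal T_\tau(\hat S)\circ\mathcal T_\tau(\hat S).$$

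**Step 2.** Let row $i$ of $\hat\Phi$ minimize $|b|_1$ subject to $|b|_1\le K$ and $|b^\top\hat\Sigma_\alpha-e_i^\top\hat V_1|_\infty\le\tau$. Take $b=0$ if the program is infeasible.

**Step 3.** Set $\tilde\Sigma_\eta=\mathcal T_{5K\tau}(\Lambda(\hat\Phi))$, where
$$\Lambda(B)=\hat\Sigma_\alpha-B\hat V_1^\top-\hat V_1B^\top+B\hat\Sigma_\alpha B^\top .$$

**Step 4.** Clip the singular values of $\hat\Phi$ at $\phi$. Clip the eigenvalues of $\tilde\Sigma_\eta$ and $2\tilde\Sigma_\zeta/\pi^2$ to $[1/K,K]$. Forecast with the steady-state Kalman predictor of the resulting state space model, with mean $\hat\nu$.

The procedure does not use $s$.

### 2.3 Volatility forecasting

The best linear predictor is given by the representation $x_t=\sum_{k\ge1}\Psi_kx_{t-k}+u_t$, where $u_t$ is the linear innovation. A forecasting rule consists of a vector $\nu'$ and absolutely summable matrices $\Psi'_k$, all computed from the sample. Its excess error per series is
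$$\mathcal L=\frac1p\Big\{\mathbb E\Big\|y^\ell_t-\nu'-\sum_{k\ge1}\Psi_k'(y^\ell_{t-k}-\nu')\Big\|^2-\mathbb E\|u_t\|^2\Big\}.$$
The expectation is over an independent copy of the process. Since $\zeta_t$ is independent of $h_t$ and of the past, $\mathcal L$ is also the excess error for forecasting $h_t$. Every rule forecasts from past log-squared returns, so the signs can help only in fitting its coefficients.

## 3 Minimax properties

For any loss, $\mathcal R^y$ denotes the minimax expected loss over $\Theta_s$ among procedures based on $y_1,\dots,y_T$. The same quantity for procedures based on $y^\ell_1,\dots,y^\ell_T$ is $\mathcal R^\ell$. Theorems 2 and 4 use the following scaling.

**Assumption 1.** We have $2\le s\le p$ and $T^\gamma\le p\le\exp(T^{1/7})$ for a fixed $\gamma>1/2$, and $T$ exceeds a sufficiently large constant.

### 3.1 The information in absolute values

Let $P_\Gamma$ be the law of $(|\varepsilon_1|,\dots,|\varepsilon_p|)$ for $\varepsilon\sim N(0,\Gamma)$.

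**Theorem 1.** *For every $p$ and every correlation matrix with $\|\Gamma-I\|\le1/21$,*
$$\frac1{264}\sum_{i\ne j}\Gamma_{ij}^4\ \le\ \log\big(1+\chi^2(P_\Gamma\,\|\,P_I)\big)\ \le\ 11520\sum_{i\ne j}\Gamma_{ij}^4 .$$
*In particular, the right-hand side bounds $\mathrm{KL}(P_\Gamma\|P_I)$.*

**Remark.** For the signed vector, the corresponding divergence is of order $\sum_{i\neq j}\Gamma_{ij}^2$. If all correlations are of order $p^{-1/2}$, one signed observation carries information of order $p$, while its absolute values carry information of order one. The constants are not optimized.

### 3.2 Forecasts

**Theorem 2.** *Under Assumption 1,*
$$\mathcal R^y(\mathcal L)\asymp\min\{s\lambda^2,\lambda\},\qquad \mathcal R^\ell(\mathcal L)\asymp\lambda .$$
*Steps 1–4 attain the first rate.*

**Remark.** The lower bound on $\mathcal R^\ell$ holds even if $\Phi=\phi I$ and $\Sigma_\eta=I$ are known and the path $(h_t)$ is observed. It covers every way of fitting a linear predictor to log-squared returns, including penalized least squares and exact likelihood or Bayesian methods. For bounded $s$, an excess error $\epsilon$ requires $T\asymp\epsilon^{-1}\log p$ with the signs and $T\asymp\epsilon^{-2}\log p$ without them.

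### 3.3 The noise covariance matrix

**Theorem 3.** *Let $2\le p\le T^2$ and $s\ge1$. For the estimation of $\Sigma_\zeta$ under spectral norm loss,*
$$\mathcal R^y\asymp\sqrt{\frac{\log p}{T}}+\frac{\sqrt p}{T},\qquad \mathcal R^\ell\ge c\min\Big\{1,\sqrt{\frac pT}\Big\}.$$
*The estimator (3) attains the first rate.*

**Remark.** The minimax risk is nondecreasing in $p$, so uniform consistency is possible exactly when $p=o(T^2)$. The second bound holds even if $\zeta_1,\dots,\zeta_T$ are observed. Thus, when $T\ll p\ll T^2$, the covariance matrix of $\zeta_t$ can be estimated from the signs but not from $\zeta_t$ itself.

### 3.4 The transition matrix

**Theorem 4.** *Under Assumption 1, for the estimation of $\Phi$ under the loss $\|\cdot\|_{2,\infty}^2$,*
$$\mathcal R^y\le C\min\{s\lambda^2,\lambda\},\qquad c\lambda\le\mathcal R^\ell\le Cs\lambda .$$
*Step 2 attains the first bound.*

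**Remark.** This gap has a different cause. In the law of the log-squared returns, a squared correlation is indistinguishable to first order from a contemporaneous covariance of the log-volatilities. The sign of a volatility spillover can then be hidden. The least favorable matrices $\Phi$ are singular, so there is no conflict with the pointwise root-$T$ result of Poignard and Asai (2023), which assumes an identified second step.

## 4 Conclusion

Squaring the returns can square the accuracy factor in the sample size needed to learn sparse volatility dynamics. The loss is recovered by estimating the noise covariance from the signs.

The results concern Gaussian errors without leverage, and Theorem 2 concerns linear forecasts. The bound on $\|\Gamma\|$ excludes a pervasive market factor, so the upper bounds are most relevant to idiosyncratic returns. The lower bounds hold for any larger class. We have not determined the exact order of $\mathcal R^\ell$ in Theorem 3, or its dependence on $s$ in Theorem 4.

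## Appendix A. Intermediary results

We use the following known results. We write $X\le_{cx}Y$ if $\mathbb Ef(X)\le\mathbb Ef(Y)$ for all convex $f$.

**(R1)** (Fano and Le Cam; Tsybakov, 2009, Chapter 2.) There is a universal $c_0>0$ with the following property. Suppose that $M\ge2$ parameters are pairwise at distance at least $\Delta$, and that their laws satisfy $\mathrm{KL}(P_j\|P_0)\le c_0\log M$ for some $P_0$. Then every estimator errs by at least $\Delta/2$ with probability at least $c_0$ under one of them.

**(R2)** (Gaussian integration.) Let $L_A$ be the density of $N(0,I+A)$ with respect to $N(0,I)$. If $\|A\|,\|B\|<1$, then $\mathbb E L_AL_B=\det(I-AB)^{-1/2}$ under $N(0,I)$.

**(R3)** Let $d$ be uniform on $\{\pm1\}^p$, and let $f^{(k)}$ denote $f(d)$ with $d_k$ flipped. Put
$$\mathcal U(f)=\sum_k(f-f^{(k)})^2,\qquad\mathcal V(f)=\sum_k(f-f^{(k)})_+^2 .$$
The Efron–Stein inequality and Theorem 2 of Boucheron, Lugosi, and Massart (2003) give
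$$\operatorname{Var}f\le\tfrac12\mathbb E\mathcal V(f)=\tfrac14\mathbb E\,\mathcal U(f),\qquad \mathbb Ee^{f-\mathbb Ef}\le\mathbb Ee^{\mathcal V(f)} .$$
The first inequality implies $\operatorname{Var}f^2\le2\mathbb E f^2\mathcal U(f)\le\frac12\mathbb Ef^4+2\mathbb E\,\mathcal U(f)^2$. Hence $\mathbb Ef^4\le5\,\mathbb E\,\mathcal U(f)^2$ for centered $f$.

**(R4)** (Marcus, Spielman, and Srivastava, 2015.) The adjacency matrix $A$ of a bipartite graph with degrees at most $k$ has a symmetric signing $\tilde A$ with $\|\tilde A\|\le2\sqrt k$.

**(R5)** (Chen, Dafnis, and Paouris, 2015, Theorem 1.) Let $Z_1,\dots,Z_n$ be jointly Gaussian centered vectors whose joint covariance matrix is at most $q$ times its block diagonal. Then $\mathbb E\prod_tf_t(Z_t)\le\prod_t(\mathbb Ef_t(Z_t)^q)^{1/q}$ for nonnegative $f_t$.

**(R6)** (Adamczak et al., 2010, Theorem 3.13, after integrating the tail.) Let $X_1,\dots,X_p\in\mathbb R^N$ be independent, with $\mathbb Ee^{|v^\top X_i|/b}\le2$ for all unit vectors $v$. Then
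$$\mathbb E\|[X_1,\dots,X_p]\|\le Cb(\sqrt p+\sqrt N)+6\,\mathbb E\max_i\|X_i\|.$$

**(R7)** (Maurey and Pisier; Pisier, 1986.) If $Y,Y'$ are i.i.d. centered Gaussian vectors and $F$ is a smooth vector-valued map with bounded derivative, then $F(Y)-\mathbb EF(Y)\le_{cx}\frac\pi2F'(Y)Y'$.

**Lemma 1.** *Identity (2) holds. The eigenvalues of $S$ and $S\circ S$ lie in $[1/K,K]$, and $\sum_jS_{ij}^2\le K$. Moreover, for $i\neq j$,*
$$M_{ij}:=\mathbb Ex_{it}^2x_{jt}=-\sum_{k\ge2}b_k\Gamma_{ij}^{2k},\qquad\text{where } b_k>0 \text{ and } b_2=\tfrac43 .$$

*Proof.* For standard normal $X,Y$ with correlation $\rho$, the absolute moment formula (Nabeya, 1951) reads
$$\mathbb E|X|^{2a}|Y|^{2b}=\mathbb E|X|^{2a}\,\mathbb E|Y|^{2b}\ {}_2F_1(-a,-b;\tfrac12;\rho^2).$$
The derivative of $\log{}_2F_1$ in $b$ at $b=0$ is
$$a\sum_{k\ge1}a_k\rho^{2k}\prod_{j=1}^{k-1}(1-a/j),\qquad a_k=\frac{(k-1)!}{k\,(1/2)_k}.$$
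One derivative in $a$ at zero gives the covariance $\sum_k a_k\rho^{2k}=2\arcsin^2\rho$. Two derivatives give the third mixed cumulant, with $b_k=2a_k\sum_{j<k}1/j$. The independent Gaussian vector $\alpha_t$ does not contribute to $M$.

Sheppard's formula $S_{ij}=\frac2\pi\arcsin\Gamma_{ij}$ now gives (2). It also shows that $S$ and $S\circ S$ are convex combinations of positive Hadamard powers of $\Gamma$. By the Schur product theorem, these powers have their eigenvalues in $[1/K,K]$. Finally, $(S^2)_{ii}\le KS_{ii}=K$. ∎

Let $\hat M$ be the sample version of $M$.

**Lemma 2.** *Under Assumption 1, there is an event $\mathcal E$ of probability at least $1-1/T$ on which every entry of $\hat S-S$, $\hat M-M$ and $\hat V_k-V_k$ $(k=0,1,2)$ is at most $C\lambda$ in absolute value. Also, $\mathbb E\|\hat\nu-\nu\|^2\le Cp/T$.*

*Proof.* Hoeffding's inequality handles $\hat S$. The last claim follows from (1).

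Let $F_t$ be a product of at most three factors $x_{i,t+k}$ with $0\le k\le2$. It is a function of the vector $Z_t$ of the distinct coordinates of $(\alpha,\varepsilon)$ involved. The covariance operator of this Gaussian process has its spectrum in $[c,C]$, and each coordinate occurs in at most three of the $Z_t$. Thus (R5) holds with $q\le C$, and Chernoff bounds for averages over $t$ hold as for $T/q$ independent terms.

The factors have uniformly exponential tails, and $T\le p^2$. Truncating $F_t$ at $C\log^3p$ therefore changes its mean by $O(1/T)$, and changes no observed term outside an event of probability $p^{-10}$. The variance is bounded. Bernstein's bound gives a deviation of at most $C(\lambda+\log^4p/T)\le C\lambda$ outside another event of probability $p^{-10}$. Take a union bound over the $O(p^2)$ products. Centering at $\hat\nu$ instead of $\nu$ adds $O(\lambda)$. ∎

The spectral density of $x_t$ is
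$$f(z)=(I-\Phi z)^{-1}\Sigma_\eta\{(I-\Phi z)^{-1}\}^*+\Sigma_\zeta,\qquad |z|=1 .$$
Integrals below are with respect to normalized arc length.

**Lemma 3.** *Every rule satisfies $p\mathcal L\ge c\|\Psi_1'-\Psi_1\|_F^2$. If the rule is the Kalman predictor of a model with mean $\nu'$ and spectral density $f'$ that obeys the bounds in Step 4, then*
$$p\mathcal L\le C\int\|f-f'\|_F^2+C\|\nu-\nu'\|^2 .$$

*Proof.* Both densities lie between $cI$ and $CI$. Put $\Pi(z)=I-\sum_k\Psi_kz^k$, define $\Pi'$ likewise, and let $H=\Pi'-\Pi$. Since $u_t$ is orthogonal to the past,
$$p\mathcal L=\int\operatorname{tr}(HfH^*)+\|\Pi'(1)(\nu-\nu')\|^2 .$$
This gives the first claim.

For the second, $\Pi f\Pi^*$ equals the innovation covariance matrix, so $\|\Pi(z)\|\le C$. The same holds for $\Pi'$. As $H$ contains only positive powers of $z$, the normal equations give $\int\operatorname{tr}(\Pi fH^*)=\int\operatorname{tr}(\Pi'f'H^*)=0$. Hence
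$$c\int\|H\|_F^2\le\int\operatorname{tr}(Hf'H^*)=\int\operatorname{tr}\big(\Pi(f-f')H^*\big),$$
and the Cauchy–Schwarz inequality finishes the proof. ∎

Write $[a,b]$ for the matrix $ab^\top+ba^\top$ with its diagonal set to zero.

**Lemma 4.** *If $g,g'$ are independent standard Gaussian vectors, then $\sigma_t\sigma_t^\top-S\le_{cx}C[g,g']$.*

*Proof.* Write $\varepsilon_t=Y+K^{-1/2}Z$, with independent $Y\sim N(0,\Gamma-I/K)$ and $Z\sim N(0,I)$. Then $m=\mathbb E[\sigma_t\mid Y]$ has coordinates $\psi(Y_i)$, where $\psi$ is odd and smooth and $|\psi'|\le\sqrt K$. With $\xi=\sigma_t-m$,
$$2(\sigma_t\sigma_t^\top-S)=[\xi,\xi]+2[\xi,m]+\big([m,m]-\mathbb E[m,m]\big).$$
By convexity, it suffices to treat the three terms separately.

Given $Y$, the coordinates of $\xi$ are independent, centered and bounded, so $\xi\le_{cx}Cg$ conditionally. Given $Y$, the vector $w=(\psi'(Y_i)Y_i')_i$ is Gaussian with covariance at most $K^2I$, so $w\le_{cx}Kg$ conditionally. By (R7), $m\le_{cx}Cg'$.

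Let $\xi'$ be a conditionally independent copy of $\xi$. The usual decoupling by a random split of the coordinates gives
$$[\xi,\xi]\le_{cx}4[\xi,\xi']\le_{cx}C[g,g'].$$
Next, $[\xi,m]\le_{cx}C[g,m]\le_{cx}C[g,g']$. Finally, (R7) gives
$$[m,m]-\mathbb E[m,m]\le_{cx}\pi[w,m]\le_{cx}C[g,m]\le_{cx}C[g,g'].\qquad∎$$

## Appendix B. Proofs

In the lower bounds, $\delta>0$ is a sufficiently small constant and $\mu=0$. Any unused coordinates are independent series with a fixed law.

### Proof of Theorem 1

Put $W=\Gamma-I$ and $w=\sum_{ij}W_{ij}^4$. Let $D=\operatorname{diag}(d)$, with $d$ uniform on $\{\pm1\}^p$, and define
$$F(d)=-\log\det(I+WD).$$
The density of $P_\Gamma$ with respect to $P_I$ is the average of $L_{DWD}$ over $d$. By (R2),
$$1+\chi^2=\mathbb E\det(I-WDWD)^{-1/2}=\mathbb E\,e^{(F(d)+F(-d))/2}.$$
The Jensen and Cauchy–Schwarz inequalities give
$$\mathbb EF\le\log(1+\chi^2)\le\log\mathbb Ee^F. \tag{4}$$
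Also $\mathbb Ee^{-F}=1$, because $\det(I+WD)$ is affine in each $d_k$ and has constant term one.

*Flipping one sign.* The matrix $R=(I+WD)^{-1}W$ is symmetric, and $\|R\|\le r:=1/20$. Define
$$H=R\circ R,\qquad J=\sum_{ij}R_{ij}^4,\qquad Q=\sum_kR_{kk}^2,\qquad \kappa_k=(1-2d_kR_{kk})^{-1}\in[\tfrac12,2].$$
The row sums of $H$ are at most $r^2$, so $\|H\|\le r^2$. The rank-one update formulas give
$$F^{(k)}=F+\log\kappa_k,\qquad R_{ij}^{(k)}=R_{ij}+2d_k\kappa_kR_{ik}R_{kj}. \tag{5}$$
Since $\mathbb E\,d_kf=\frac12\mathbb E\,d_k(f-f^{(k)})$, it follows that
$$\mathbb E\,d_kR_{ij}=-\mathbb E\,\kappa_kR_{ik}R_{kj}. \tag{6}$$

*The mean of $Q$.* Let $B=\mathbb ER-W$. From $R=W-WDR$ we get $B=-W\,\mathbb E[DR]$. By (6) with $i=k$,
$$\|\mathbb E[DR]\|_F^2\le4\,\mathbb E\sum_kR_{kk}^2\sum_jR_{kj}^2\le4r^2\mathbb EQ .$$
As $|B|_\infty\le2r$, we obtain
$$\|B\|_F^2\le4r^4\mathbb EQ,\qquad\sum_{ij}B_{ij}^4\le16r^6\mathbb EQ. \tag{7}$$
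The diagonal of $W$ vanishes, so $\mathbb ER_{ii}=B_{ii}$. By (R3) and (5), $\sum_i\operatorname{Var}R_{ii}\le4\mathbb EJ$. Thus $\mathbb EQ\le4r^4\mathbb EQ+4\mathbb EJ$, which gives $\mathbb EQ\le5\mathbb EJ$.

By (5), $\mathcal U(R_{ij})\le16(H^2)_{ij}$. The fourth moment bound in (R3) therefore gives
$$\sum_{ij}\mathbb E(R_{ij}-\mathbb ER_{ij})^4\le1280\,\mathbb E\|H^2\|_F^2\le1280\,r^4\,\mathbb EJ .$$
Writing $R=W+B+(R-\mathbb ER)$, we find
$$\mathbb EJ\le27\big(w+80r^6\mathbb EJ+1280r^4\mathbb EJ\big)\le27w+\tfrac14\mathbb EJ .$$
Hence $\mathbb EJ\le36w$ and $\mathbb EQ\le180w$.

In the other direction, Bessel's inequality and (6) give
$$\mathbb EQ\ge\sum_{i,k}(\mathbb E\,d_kR_{ii})^2\ge\tfrac14\sum_{i,k}(\mathbb ER_{ik})^4.$$
Together with (7), this yields
$$w\le8\sum_{ij}(\mathbb ER_{ij})^4+8\sum_{ij}B_{ij}^4\le33\,\mathbb EQ. \tag{8}$$

*Upper bound.* By (5), $\mathcal V(\pm F)\le16Q$. Using $\mathbb Ee^{-F}=1$ and (R3),
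$$\mathbb Ee^F=\mathbb Ee^{F-\mathbb EF}\ \mathbb Ee^{\mathbb EF-F}\le(\mathbb Ee^{16Q})^2 .$$
Let $v=(R_{ii})_i$. Expanding $Q^{(k)}$ by (5) and dropping the nonnegative quadratic term gives $Q-Q^{(k)}\le8|(Hv)_k|$. Thus $\mathcal V(16Q)\le2^{14}r^4Q\le8Q$. A second application of (R3) gives
$$\mathbb Ee^{16Q}\le e^{16\mathbb EQ}\,\mathbb Ee^{8Q}\le e^{16\mathbb EQ}(\mathbb Ee^{16Q})^{1/2}.$$
Therefore $\log\mathbb Ee^F\le64\,\mathbb EQ\le11520\,w$.

*Lower bound.* Use a subscript $t\in(0,1]$ for the quantities built from $tW$. By (6) and (8),
$$\frac{d}{dt}\mathbb EF_t=-\frac1t\mathbb E\operatorname{tr}(R_tD)\ge\frac{\mathbb EQ_t}{2t}\ge\frac{t^3w}{66}.$$
Integration gives $\mathbb EF\ge w/264$, and (4) completes the proof. ∎

### Proof of Theorem 2

*Upper bound with signs.* Work on $\mathcal E$, where $|\hat\Sigma_\alpha-\Sigma_\alpha|_\infty\le C\lambda$ by (2). For large $C_0$, each of
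$$|\hat S-S|_\infty,\qquad2K|\hat\Sigma_\alpha-\Sigma_\alpha|_\infty,\qquad|\Phi\hat\Sigma_\alpha-\hat V_1|_\infty,\qquad|\Lambda(\Phi)-\Sigma_\eta|_\infty$$
is at most $\tau$.

If $|a-b|\le\tau$, then $|\mathcal T_\tau(a)|\le|b|$ and $|\mathcal T_\tau(a)-b|\le\min\{2\tau,|b|\}$. Consequently $|\mathcal T_\tau(\hat S_{ij})^2-S_{ij}^2|\le4\tau|S_{ij}|$, and Lemma 1 gives
$$\|\tilde\Sigma_\zeta-\Sigma_\zeta\|_F^2\le Cp\lambda^2 .$$

Let $v^\top$ be a row of $\Delta=\hat\Phi-\Phi$. The true row is feasible in Step 2, so minimality of the $\ell_1$ norm gives $|v|_1\le\min\{2\sqrt s\|v\|,2K\}$. Feasibility of both rows gives $|\Sigma_\alpha v|_\infty\le3\tau$. Since $\Sigma_\alpha\succeq I/K$, we get $\|v\|^2\le3K\tau|v|_1$, and hence
$$\|\hat\Phi-\Phi\|_{2,\infty}^2\le C\min\{s\lambda^2,\lambda\}. \tag{9}$$

Next, the matrix
$$\Lambda(\hat\Phi)-\Lambda(\Phi)=\Delta(\hat\Phi\hat\Sigma_\alpha-\hat V_1)^\top+(\Phi\hat\Sigma_\alpha-\hat V_1)\Delta^\top$$
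has entries at most $4K\tau$ in absolute value. Thus $|\Lambda(\hat\Phi)-\Sigma_\eta|_\infty\le5K\tau$, and thresholding gives $\|\tilde\Sigma_\eta-\Sigma_\eta\|_F^2\le Cp\min\{s\lambda^2,\lambda\}$.

Step 4 consists of Frobenius projections onto convex sets that contain the true matrices, so it does not increase these errors. On those sets, $f(z)$ is Lipschitz in $(\Phi,\Sigma_\eta,\Sigma_\zeta)$ for the Frobenius norm. Outside $\mathcal E$ we still have $\|f-f'\|_F^2\le Cp$. Lemmas 2 and 3 give the claim.

*Upper bound without signs.* Choose $(\Phi',\Sigma_\eta',\Gamma')$ in $\Theta_s$ to minimize the largest entrywise difference between its moments $(V_0',V_1',V_2',M')$ and their sample versions. Use its Kalman predictor with mean $\hat\nu$. This estimator serves only to establish the rate and is not claimed to be computationally efficient.

Put $E_k=V_k-V_k'$, $\Delta=\Phi-\Phi'$ and $N=\Sigma_\zeta-\Sigma'_\zeta$. On $\mathcal E$,
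$$|E_0|_\infty+|E_1|_\infty+|E_2|_\infty+|M-M'|_\infty\le C\lambda. \tag{10}$$

Call a matrix $X$ *light* if $|X|_1\le Cp$. Call it *small* if $|X|_\infty\le C\lambda$ and $\|X\|_F^2\le Cp\lambda$. Both properties are preserved, with a new constant, by sums, transposition, and multiplication by $\Phi$, $\Phi'$ or their transposes. Since $\|X\|_F^2\le|X|_1|X|_\infty$, a sum of a light and a small matrix is small whenever its entries are $O(\lambda)$. By Lemma 1, $N$ is light.

The matrix $B=\Delta\Phi'$ is light, and $B\Sigma_\alpha'=E_2-\Phi E_1$ has entries $O(\lambda)$. Hence
$$\|B\|_F^2\le K\operatorname{tr}(B\Sigma_\alpha'B^\top)\le Cp\lambda,$$
so $B\Sigma_\alpha'$ is small. It follows that $G:=\Delta\Sigma_\alpha'=\Delta\Sigma_\eta'+B\Sigma_\alpha'\Phi'^\top$ is light plus small. By (1),
$$E_0-\Phi E_0\Phi^\top=\Sigma_\eta-\Sigma_\eta'+N-\Phi N\Phi^\top+G\Phi^\top+\Phi'G^\top .$$
The right side is light plus small, and the left side has entries $O(\lambda)$, so the matrix is small. Since $\|\Phi\|\le\phi<1$, the matrix $E_0$ is small too. The same argument applied to
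$$E_1=\Phi E_0-\Phi N+G \tag{11}$$
shows that $E_1$ is small.

Finally, $E_{k+1}=\Phi E_k+B\Phi'^{\,k-1}\Sigma_\alpha'$ for $k\ge1$. Hence $\|E_k\|_F\le Ck\phi^{k}\sqrt{p\lambda}$ for $k\ge1$. By Parseval's identity, $\int\|f-f'\|_F^2\le Cp\lambda$ on $\mathcal E$. Lemmas 2 and 3 give $\mathcal R^\ell\le C\lambda$.

*A family of graphs.* For an integer $1\le k\le1/\lambda$, put $q=\lfloor p/(2k)\rfloor$ and $N_0=k^2q\ge kp/4$. Consider the bipartite graphs whose biadjacency matrix is a $k\times k$ array of $q\times q$ permutation matrices. They are $k$-regular and have $N_0$ edges.

There are at least $(q/e)^{N_0}$ such graphs. At most $2^{N_0}q^{N_0/2}$ of them share half or more of their edges with a given one. Assumption 1 gives $q\ge p^{1-1/(2\gamma)}/4$. Greedy selection therefore yields a set $\mathcal G$ of adjacency matrices with
$$\log\operatorname{card}\mathcal G\ge cN_0\log p,\qquad\|A-A'\|_F^2\ge2N_0\quad(A\ne A').$$

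*Separation of the predictors.* Take $\Phi=\phi I$, and suppose that $\Sigma_\eta$ and $\Sigma_\zeta$ commute. The steady-state Kalman equations are
$$\Psi_1=\phi G,\qquad G=P(P+\Sigma_\zeta)^{-1},\qquad P=\phi^2(I-G)P+\Sigma_\eta .$$
All these matrices commute, $cI\preceq G\preceq I$, and
$$\Sigma_\zeta\Sigma_\eta^{-1}=(G^{-1}-I)\big((1-\phi^2)I+\phi^2G\big)^{-1}.$$
The right side is Lipschitz in $G$ for the Frobenius norm. Any two such models therefore satisfy
$$\|\Psi_1-\Psi_1'\|_F\ge c\,\|\Sigma_\zeta\Sigma_\eta^{-1}-\Sigma_\zeta'\Sigma_\eta'^{-1}\|_F. \tag{12}$$

*Lower bound without signs.* Let $a=\delta\lambda$, $k=\lfloor1/\lambda\rfloor$ and $\Sigma_\eta=I$. For $A\in\mathcal G$, set $\Gamma=I+\sqrt a\,\tilde A$, with $\tilde A$ from (R4). Then $\|\Gamma-I\|\le2\sqrt\delta\le1/21$, and
$$\Sigma_\zeta=\tfrac{\pi^2}2I+2\arcsin^2(\sqrt a)\,A .$$
Reveal the path $(h_t)$, whose law does not depend on $A$. The remaining data are $T$ independent draws from $P_\Gamma$. By Theorem 1, their Kullback–Leibler divergence from the model $\Gamma=I$ is at most $CTN_0a^2=C\delta^2N_0\log p$.

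By (12), the matrices $\Psi_1$ are separated by at least $ca^2N_0$ in squared Frobenius norm. Now (R1) and Lemma 3 give $\mathcal R^\ell\ge ca^2k\ge c\lambda$.

*Lower bound with signs.* Keep $a$, and take $k=\min\{s-1,\lfloor1/\lambda\rfloor\}$, $\Gamma=I$ and $\Sigma_\eta=I+aA$ for $A\in\mathcal G$. These models lie in $\Theta_s$. The path $(h_t)$ is a fixed function of $T$ independent $N(0,\Sigma_\eta)$ vectors. The divergence from the model $\Sigma_\eta=I$ is therefore at most $Ta^2\|A\|_F^2=2\delta^2N_0\log p$. Again (12), (R1) and Lemma 3 give $\mathcal R^y\ge ca^2k\ge c\min\{s\lambda^2,\lambda\}$. ∎

### Proof of Theorem 3

*Upper bound.* With $E_j=\hat S_j-S$,
$$\hat S_1\circ\hat S_2-S\circ S=E_1\circ S+S\circ E_2+E_1\circ E_2 .$$
The matrix $(\sigma_t\sigma_t^\top)\circ S=\operatorname{diag}(\sigma_t)S\operatorname{diag}(\sigma_t)$ has norm at most $K$. The matrix Hoeffding inequality (Tropp, 2012) bounds the expected norms of the first two terms by $C\sqrt{\log p/n}$.

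For the third term, apply Lemma 4 to each of the $2n$ summands in turn. Deleting a diagonal at most doubles the norm. Hence, for independent standard Gaussian $n\times p$ matrices $G_1,\dots,G_4$,
$$\mathbb E\|E_1\circ E_2\|\le\frac C{n^2}\,\mathbb E\|(G_1^\top G_2)\circ(G_3^\top G_4)\|=\frac C{n^2}\,\mathbb E\|U^\top U'\|. \tag{13}$$
Here $U,U'$ are independent $n^2\times p$ matrices. Their columns are independent copies of $g\otimes g'$, with $g,g'$ independent standard Gaussian vectors in $\mathbb R^n$.

A unit linear form of $g\otimes g'$ is distributed as $\sum_i a_ig_ig_i'$ with $\sum_i a_i^2=1$. It thus satisfies the exponential moment condition in (R6) with a universal $b$. As $p\le9n^2$,
$$\mathbb E\|U\|\le C(n+\sqrt p+\log p)\le Cn .$$

Fix $U$. We have $U^\top(g\otimes g')=B_{g'}g$, where $B_{g'}=U^\top(I\otimes g')$ is linear in $g'$ and satisfies
$$\|B_{g'}\|\le\|U\|\|g'\|,\qquad\|B_{g'}\|_F\le\sqrt n\|U\|\|g'\|,\qquad\mathbb E\|B_{g'}\|_F^2=\|U\|_F^2\le p\|U\|^2 .$$
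Apply Gaussian concentration first in $g$ and then in $g'$. For $q\ge2$, the $L^q$ norm of $\|B_{g'}g\|$ is at most $C\|U\|(\sqrt p+\sqrt{nq}+q)$. Taking $q=2+\log p$ bounds the expected largest column norm of $U^\top U'$ by $C\|U\|(\sqrt p+\sqrt{n\log p})$.

Given $U$, these columns are independent vectors in $\mathbb R^p$ that satisfy (R6) with $b=C\|U\|$. Therefore $\mathbb E\|U^\top U'\|\le Cn(\sqrt p+\sqrt{n\log p})$, and (13) gives the upper bound.

For the lower bounds, fix $\Phi=\phi I$ and $\Sigma_\eta=I$, reveal $(h_t)$, and put $m=\lfloor p/2\rfloor$.

*The term $\lambda$.* Let $\Gamma_0$ consist of $m$ diagonal blocks of size two, each with correlation $1/4$. Obtain $\Gamma_j$ by adding $\delta\lambda$ to the correlation in block $j$. The divergences from $\Gamma_0$ are at most $C\delta^2\log p$. The $m+1$ matrices $\Sigma_\zeta$ are at least $c\delta\lambda$ apart. By (R1), $\mathcal R^y\ge c\lambda$.

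*The term $\sqrt p/T$.* Put $\beta=\delta\sqrt m/T\le\delta$. For $j\le m$, draw independent uniform variables $\omega_j\in\{0,1\}$ and $r_j\in\{\pm1\}^m$, and set $w_j=\omega_j\sqrt{\beta/m}\,r_j$. Let $\varepsilon_t=(X_t,Y_t)$, where $X_t\sim N(0,I_m)$ and
$$Y_{jt}=w_j^\top X_t+\sqrt{1-\|w_j\|^2}\,Z_{jt}$$
with independent standard normal $Z_{jt}$.

The matrix $W$ with rows $w_j^\top$ satisfies $\mathbb E\|W\|\le C\sqrt\beta$, and $\|\Gamma-I\|\le\|W\|+\|W\|^2$. For small $\delta$, the parameter lies in $\Theta_s$ with probability at least $7/8$.

Given $(X_t)$, the pairs $(\omega_j,(Y_{jt})_t)$ are independent. The Bayes test for $\omega_j$ therefore uses only $(X_t,Y_{jt})_{t\le T}$. Let $r,r'$ be independent uniform sign vectors. By (R2), the divergence of the law under $\omega_j=1$ from the law under $\omega_j=0$ satisfies
$$1+\chi^2=\mathbb E\big(1-\beta\,r^\top r'/m\big)^{-T}\le\mathbb E\exp\big(2\delta|r^\top r'|/\sqrt m\big)\le\tfrac54 .$$
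The total variation distance is thus at most $1/4$, and every test errs with probability at least $3/8$. Consequently, every estimator of $\omega$ misclassifies an expected fraction of at least $1/4$ of the coordinates, for some parameter in $\Theta_s$.

Let $B$ be the $(Y,X)$ block of $\Sigma_\zeta$. Then $B\mathbf 1=b\,\omega$, with $b=2m\arcsin^2\sqrt{\beta/m}\ge2\beta$. Given an estimator $\hat B$, classify coordinate $j$ by comparing $(\hat B\mathbf 1)_j$ with $b/2$. The norm $\|\hat B-B\|$ is at least $|(\hat B-B)\mathbf 1|_1/m$, which is at least $b/2$ times the misclassified fraction. Hence $\mathcal R^y\ge\beta/4$.

*Without signs.* By the Varshamov–Gilbert bound, there are at least $\max\{2,e^{m/8}\}$ vectors $\omega\in\{0,1\}^m$ at pairwise Hamming distance at least $m/4$. Let $A_\omega$ be the graph that joins each of the first $m$ vertices to each vertex $m+j$ with $\omega_j=1$. Put
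$$\beta=\delta\min\{1,\sqrt{m/T}\},\qquad\Gamma=I+\sqrt{\beta/m}\,\tilde A_\omega .$$
By (R4), $\|\Gamma-I\|\le2\sqrt\delta$. By Theorem 1, the divergence from the model $\Gamma=I$ is at most $CT\beta^2\le C\delta^2m$. The matrices $\Sigma_\zeta$ are at least $(2\beta/m)\sqrt m\sqrt{m/4}=\beta$ apart in spectral norm. Apply (R1). ∎

### Proof of Theorem 4

*Upper bounds.* The first bound follows from (9), since the loss is bounded outside $\mathcal E$.

For the second, use the estimator without signs from the proof of Theorem 2. By Lemma 1 and (10),
$$\tfrac43|\Gamma_{ij}^4-\Gamma_{ij}'^4|\le|M_{ij}-M'_{ij}|\le C\lambda .$$
Hence $|\Gamma_{ij}^2-\Gamma_{ij}'^2|\le C\sqrt\lambda$. Off-diagonal correlations are at most $1-1/K$ in absolute value, so (2) gives $|N|_\infty\le C\sqrt\lambda$. By (11), $|\Delta\Sigma_\alpha'|_\infty\le C\sqrt\lambda$. Each row $v^\top$ of $\Delta$ has at most $2s$ nonzero entries, so $\|v\|^2\le C\sqrt\lambda\,|v|_1\le C\sqrt{s\lambda}\,\|v\|$. This gives $\mathcal R^\ell\le Cs\lambda$.

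*Lower bound.* Put $a=\delta\sqrt\lambda$ and $E=e_1e_2^\top+e_2e_1^\top$. Define two bivariate models by
$$\Sigma_\alpha^\pm=I\pm aE,\qquad\Phi^\pm=\tfrac\phi2\,e_1e_1^\top(\Sigma_\alpha^\pm)^{-1},\qquad\Gamma^+=I,\qquad\Gamma^-=I+\sqrt a\,E .$$
Then
$$\Sigma_\eta^\pm=\Sigma_\alpha^\pm-\frac{\phi^2}{4(1-a^2)}\,e_1e_1^\top .$$
For small $\delta$, both models lie in $\Theta_2$ and $\Sigma_\eta^\pm\succeq I/2$. Moreover, $|\Phi_{12}^+-\Phi_{12}^-|\ge\phi a$.

In both models, the autocovariance of $\alpha_t$ at lag $k\ge1$ is $(\phi/2)^k(1-a^2)^{1-k}e_1e_1^\top$. The spectral density of $\alpha^+$ is at least $I/8$. We may therefore write
$$\alpha_t=\alpha_t^0+g_t/\sqrt8 ,$$
where the Gaussian process $\alpha^0$ has the same law in both models. The $g_t$ are i.i.d. Gaussian and independent of $\alpha^0$, with covariance $I$ under $+$ and $I-16aE$ under $-$.

Reveal $\alpha^0$. What remains of the log-squared returns is $T$ independent copies of the vector $v$ with coordinates $v_i=g_i/\sqrt8+\log\varepsilon_i^2$, $i=1,2$. By Mehler's expansion, the likelihood ratio of $(g,|\varepsilon_1|,|\varepsilon_2|)$ under $-$ relative to $+$ is
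$$1-16a\,g_1g_2+\tfrac a2(\varepsilon_1^2-1)(\varepsilon_2^2-1)+\varrho,\qquad\mathbb E_+\varrho^2\le Ca^4. \tag{14}$$
The likelihood ratio of $v$ is the conditional expectation of (14) given $v$.

Under $+$, the two coordinates are independent. The location scores of $g_i/\sqrt8$ and $\log\varepsilon_i^2$ are $\sqrt8\,g_i$ and $(\varepsilon_i^2-1)/2$. Let $\varphi$ be the density of $v_i$. Differentiating the convolution in either factor gives
$$\mathbb E_+\big[\sqrt8\,g_i\mid v_i\big]=\mathbb E_+\big[(\varepsilon_i^2-1)/2\mid v_i\big]=-\varphi'(v_i)/\varphi(v_i).$$
The two terms of order $a$ in (14) therefore cancel after conditioning. Thus $\chi^2\le Ca^4$ for one date, and the Kullback–Leibler divergence for the sample is at most $CTa^4=C\delta^4\log p$.

Finally, take $\lfloor p/2\rfloor$ independent pairs of type $+$, and form alternative $j$ by switching pair $j$ to type $-$. These alternatives are at least $\phi a$ apart in $\|\cdot\|_{2,\infty}$. By (R1), $\mathcal R^\ell\ge ca^2\ge c\lambda$. ∎
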